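# Exact Error Probabilities and Optimality in Testing for Directed Information Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hypothesized directed information graph of jointly Markov processes can be tested by comparing the plug-in estimate of each directed information with a threshold. Molavipour, Bassi and Skoglund bounded the limiting false alarm and detection probabilities of this test for a fixed threshold. We prove stronger bounds under fewer assumptions, for thresholds up to a constant fraction of the sample size $n$. For positive transition matrices, we find the exact asymptotics of both error probabilities for every growing threshold of order $o(n)$. The order of the false alarm probability is given by a formula in the wrongly hypothesized edges. We also prove a converse. In a moderate deviation range, no test with the same false alarm guarantee against weak edges misses the true graph less often, even by a constant factor. This determines the sample complexity in that range.

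## I. Introduction

Many systems are observed as a collection of time series, and one would like to know which series drive which. Spike trains of neurons [1] and flows on a road network [2] are two examples. Often a candidate pattern of influences is available, and the task is to decide whether the data support it.

Granger [3] formalized influence as an improvement in prediction. Massey's directed information [4] measures this improvement without a linear model. Drawing an edge wherever the causally conditioned directed information is positive gives the directed information graph (DIG) [1], [5], [6]. A recent survey is [7].

For a single edge, Kontoyiannis and Skoularidou [8] identified the plug-in estimator with a likelihood ratio and derived its $\chi^2$ limit. Theocharous *et al.* [9] did the same in the presence of a confounding process. Concentration bounds for plug-in estimators are given in [6], [10]. The test of an entire graph was analyzed by Molavipour, Bassi and Skoglund [11]. Let $P_G$ be the regularized gamma function and write
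$$\Gamma_d(t)=1-P_G(d/2,t)=\Pr(\chi^2_d\ge 2t).$$
For $m$ nodes, Markov order $k$, alphabet size $q$ and a fixed threshold $t$, their main theorem states that, as $n\to\infty$,
$$P_F\le \Gamma_r(t),\qquad 1-P_D\le N_0\,\Gamma_r(t),\qquad r=q^{mk}(q^m-1).\tag{1}$$
Here $P_F$ and $P_D$ are the false alarm and detection probabilities, and $N_0$ counts the edges absent from the hypothesis. To our knowledge, (1) is still the best result stated for this test. It does not cover growing thresholds, which are needed for the errors to vanish. It also leaves open whether the bounds are tight and whether another test does better.

We settle these points. Theorem 1 sharpens (1), extends it to thresholds proportional to $n$, and gives asymptotic equalities for all growing $t=o(n)$. Theorem 2 finds the best trade-off available to any test against weak edges and shows that the plug-in test attains it. Corollary 1 gives the resulting sample complexity, a question raised in [11].

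Several of our tools are classical. Precise tail approximations for one likelihood ratio statistic go back to Woodroofe [12] and Kallenberg [13], and Chan and Lai [14] treat Markov random walks. Optimality of such statistics in the error exponent is due to Hoeffding [15], and to Natarajan [16] for Markov chains. We use Whittle's path count [17], Royen's Gaussian correlation inequality [18] and Wald's averaging over a sphere of alternatives [19], together with the standard devices of smoothing lattice counts and taking a signed root. The contribution here is the joint tail behavior of all the edge statistics, which are strongly dependent, and a converse that matches it including the constant.

Section II fixes the model. Section III states the results and derives them from an analysis of the edge statistics. Section IV concludes, and the longer proofs are in the appendices.

## II. Preliminaries

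There are $m\ge2$ processes $\mathbf X_1,\dots,\mathbf X_m$ on an alphabet of size $q\ge 2$. The numbers $m$, $q$ and $k\ge1$ are fixed, and logarithms are natural. A *window* $w$ is an $m\times(k+1)$ array holding the symbols of all nodes at $k+1$ consecutive times. Its first $k$ columns are $w^-$ and its last $k$ columns are $w^+$. For a vector $P$ indexed by windows, $P^-$ and $P^+$ are the corresponding marginals.

**Assumption 1.** The joint process is a stationary, nondeterministic Markov chain of order $k$. It is irreducible on the set $\mathcal S$ of $k$-column blocks that have positive probability.

Let $\pi$ be the stationary law of a window and $\mathcal W$ its support. The transition probabilities are $Q(w)=\pi(w)/\pi^-(w^-)$.

An edge $e=(i,j)$, $i\neq j$, has *tail* $i$ and *head* $j$. It splits a window into three parts: the $k+1$ symbols $\mathsf X$ of node $i$, the last symbol $\mathsf Y$ of node $j$, and the remainder $\mathsf Z$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathsf Z$ and all earlier symbols of the nodes other than $i$. By stationarity and the Markov property, the causally conditioned directed information rate is
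$$\lim_{n\to\infty}\frac1n\sum_{s=1}^n I\big(X_{j,s};X_{i,1}^s\,\big|\,X_{j,1}^{s-1},X_{[m]\setminus\{i,j\},1}^{s}\big)=H(\mathsf Y|\mathcal G)-H(\mathsf Y|\mathsf X,\mathsf Z).\tag{2}$$

**Definition 1.** The DIG is the set $V$ of edges for which (2) is positive.

For a law $P$ on windows, put $I_e(P)=I_P(\mathsf X;\mathsf Y|\mathsf Z)$. We call $\bar I_e=I_e(\pi)$ the *strength* of $e$. It is an upper bound on (2). Both of the following assumptions are imposed in [11].

**Assumption 2.** $Q(w)>0$ for every window $w$.

**Assumption 3.** For every edge, $H(\mathsf Y|\mathcal G)=H(\mathsf Y|\mathsf Z)$, so that (2) equals $\bar I_e$.

For our bounds either one is enough. Equivalences of the following kind also appear in [8], [9].

**Lemma 1.** Under Assumption 1 and at least one of Assumptions 2 and 3, $V=\{e:\bar I_e>0\}$.

*Proof.* See Appendix A. ∎

**Definition 2.** A sample of $n+k$ time instants contains $n$ windows. Let $\hat P$ be their empirical law, and set
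$$\Lambda_e=nI_e(\hat P),\qquad \hat V=\{e:\Lambda_e\ge t\}.$$
The *plug-in test* accepts the hypothesis $V^*$ if $\hat V=V^*$.

This is the test of [11], where our $n$ and $t$ are written $n-k$ and $I_{th}$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. We use that $\Gamma_d(t)\asymp t^{d/2-1}e^{-t}$ for $t$ bounded away from zero. Also, $\Gamma_d(t-y)/\Gamma_d(t)\to e^y$ as $t\to\infty$. For $d\ge2$ and $y\ge0$ this ratio is at most $e^y$, because the hazard rate is at most one.

## III. Hypothesis Test for Directed Information Graphs

The probability of accepting $V^*$ is called $P_D$ when the true chain has $V=V^*$, and $P_F$ when it has $V\ne V^*$. Put $N_0=m(m-1)-|V^*|$.

For a nonempty set $F$ of edges, let $h_1$ be the number of nodes that are the head of an edge in $F$. Let $h_2$ be the number of other nodes touched by $F$. Define
$$d_F=q^{m(k+1)}\,(1-q^{-1})^{h_1}\,(1-q^{-k-1})^{h_2}.\tag{3}$$
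For a single edge this is the number of degrees of freedom of the single-edge test in [11],
$$\nu=(q-1)(q^{k+1}-1)\,q^{(m-1)(k+1)-1}<r .$$
If $|F|\ge2$, then $h_1\ge2$ or $h_2\ge2$, so $d_F<\nu$. In all cases $d_F\ge((q-1)q^k)^m\ge4$.

**Theorem 1.** Let Assumption 1 and at least one of Assumptions 2 and 3 hold.

(a) Fix $t_0>0$. There are $c,C>0$, depending only on $Q$ and $t_0$, such that for all $n$ and all $t_0\le t\le cn$,
$$P_F\le\Big(1+C\sqrt{t/n}\Big)\,\Gamma_\nu(t),\tag{4}$$
$$1-P_D\le\Big(1+C\sqrt{t/n}\Big)\min\Big\{1-P_G(\nu/2,t)^{N_0},\ \Gamma_r(t)\Big\}\qquad(N_0\ge1).\tag{5}$$
Moreover, $P_F\le Ce^{-cn}$ if $V\not\subseteq V^*$, and $1-P_D\le Ce^{-cn}$ if $N_0=0$.

(b) Let Assumption 2 hold, and let $t\to\infty$ with $t=o(n)$. If $V=V^*$ and $N_0\ge1$, then
$$1-P_D=(1+o(1))\,N_0\,\Gamma_\nu(t).\tag{6}$$
If $V\subsetneq V^*$ and $F=V^*\setminus V$, then
$$P_F=(1+o(1))\,K\,\Gamma_{d_F}(t).\tag{7}$$
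The constant $K\in(0,\infty)$ is given in (15), and $K=1$ when $|F|=1$.

**Remark 1.** Inequalities (4) and (5) improve (1) at every fixed threshold. The second term in (5) shows that the factor $N_0$ in (1) can be removed altogether. For growing thresholds, the bounds in (1) are too large by a factor of order at least $t^{(r-\nu)/2}$. By (6) and (7), the new bounds cannot be improved by any constant factor.

**Remark 2.** By (7), $P_F$ is of order $e^{-t}$ times a power of $t$ for every proper subgraph of $V^*$. This holds even if $V$ is empty and $V^*$ is complete. The reason is that one fluctuation, in an interaction involving all nodes, raises all the edge statistics together.

We next compare the plug-in test with all other tests. No test can reliably notice arbitrarily weak edges, so a resolution $\epsilon$ has to be specified. Fix $\delta>0$, and let $\mathcal Q_\delta$ be the set of transition matrices whose entries all exceed $\delta$. A possibly randomized test of $V^*$ has *level $\alpha$ at resolution $\epsilon$* if $P_F\le\alpha$ for every stationary chain in $\mathcal Q_\delta$ in which some edge outside $V^*$ has strength at least $\epsilon$.

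For $Q\in\mathcal Q_\delta$ with graph $V^*$, let $\beta_n^*(Q)$ be the infimum of $1-P_D$ over these tests. The tests may depend on $Q$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put
$$z=\Phi^{-1}(1-\alpha),\qquad \rho=\sqrt{2n\epsilon},\qquad a=\rho-z,\qquad \kappa=z/a,$$
$$t^*=\frac{a^2}{2}+s(\kappa),\qquad s(\kappa)=\frac{\nu-1}{2}\cdot\frac{\log(1+\kappa)}{\kappa},\qquad s(0)=\frac{\nu-1}2 .$$

**Theorem 2.** Let $N_0\ge1$, and let $\epsilon=\epsilon_n$ and $\alpha=\alpha_n\in(0,1/2]$ satisfy
$$n\epsilon\to\infty,\qquad (1+z)\,\epsilon\sqrt n\to0,\qquad \limsup z/\rho<1.\tag{8}$$
Then, for every $Q\in\mathcal Q_\delta$ with graph $V^*$,
$$\beta_n^*(Q)=(1+o(1))\,N_0\,\Gamma_\nu(t^*).\tag{9}$$
The plug-in test with a threshold $t^*-o(1)$, chosen independently of $Q$, has level $\alpha$ at resolution $\epsilon$ for all large $n$ and attains (9).

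The level $\alpha$ may be fixed or may tend to zero. At a fixed chain that lacks an edge of $V^*$, the same test has $P_F\le(1+o(1))\Gamma_\nu(t^*)$ by (4).

We first study the edge statistics jointly, and then deduce the two theorems.

### A. Joint Behavior of the Edge Estimates

Give the functions on $\mathcal W$ the inner product of $L^2(\pi)$, with norm $|\cdot|$. Let $E_-$, $E_{\mathsf{XZ}}$, $E_{\mathsf{YZ}}$ and $E_{\mathsf Z}$ be the conditional expectations under $\pi$ given $w^-$ and given the indicated parts of the window. Define
$$\mathcal H=\ker E_-,\qquad H_e=\ker E_{\mathsf{XZ}}\cap\ker E_{\mathsf{YZ}},\qquad H_F=\bigcap_{e\in F}H_e .$$
Since $w^-$ is a function of $(\mathsf X,\mathsf Z)$, we have $H_e\subseteq\mathcal H$. The dimension of $\mathcal H$ is $r_0=|\mathcal W|-|\mathcal S|\le r$. The map $f\mapsto\pi f$ embeds $H_e$ in the space of arrays whose sums over $\mathsf X$ and over $\mathsf Y$ vanish, so $\dim H_e\le\nu$.

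Let $\Pi_e$ be the orthogonal projection onto $H_e$, and put $T_e(u)=|\Pi_eu|^2/2$. For each nonempty $F$ there is $\gamma>0$ with
$$\sum_{e\in F}|u-\Pi_eu|^2\ge\gamma\,\operatorname{dist}(u,H_F)^2,\tag{10}$$
because the two nonnegative quadratic forms have the same kernel. Let $G$ be a standard Gaussian vector in $\mathcal H$, with density $\varphi_{\mathcal H}$.

**Lemma 2.** Let Assumption 1 hold and write $\eta_u=(1+|u|)/\sqrt n$. For every small enough $c_0>0$ and all large $n$, there is a random element $U$ of $\{u\in\mathcal H:|u|\le c_0\sqrt n\}\cup\{\infty\}$, depending on the sample and on independent noise, with the following properties.

1. $\Pr(U=\infty)\le Ce^{-cn}$.
2. On the ball, $U$ has density $\varphi_{\mathcal H}(u)\,e^{O(\eta_u)}$.
3. If $U\ne\infty$, then $\|\hat P-\pi\|=O(\eta_U)$, and for every $e$ with $\bar I_e=0$,
$$\Lambda_e=T_e(U)+O(\eta_U)\big(1+|U-\Pi_eU|^2\big).\tag{11}$$

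The constants are uniform over $Q\in\mathcal Q_\delta$.

*Proof.* See Appendix B. ∎

The form of the error in (11) is what allows large thresholds. A Taylor expansion of $\Lambda_e$ leaves an error of order $|U|^3/\sqrt n$, which is small only for $t=o(n^{1/3})$. In (11), two of the three factors $|U|$ are replaced by the distance to $H_e$. That distance is typically bounded even when $\Lambda_e$ is large.

**Theorem 3.** Under the assumptions of Theorem 1, let $F\neq\emptyset$ and $F'$ be disjoint sets of edges outside $V$, and let $d=\dim H_F$. Put
$$p_{F,F'}(t)=\Pr\big(T_e(G)\ge t\ \ \forall e\in F,\quad T_e(G)<t\ \ \forall e\in F'\big).$$
Then, for $t_0\le t\le cn$,
$$\Big|\Pr\big(\Lambda_e\ge t\ \forall e\in F,\ \ \Lambda_e<t\ \forall e\in F'\big)-p_{F,F'}(t)\Big|\le C\sqrt{t/n}\;t^{d/2-1}e^{-t}.\tag{12}$$

*Proof.* See Appendix C. ∎

### B. Error Probabilities over the Entire Graph

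We now prove Theorem 1. By Lemma 1, Lemma 2 with $c_0$ small, and the continuity of $I_e$, there is $c_1>0$ such that
$$\Pr(\Lambda_e<n\bar I_e/2\text{ for some }e\in V)\le Ce^{-c_1n}.$$
Take $c$ smaller than $c_1/2$ and than every $\bar I_e/2$, $e\in V$. For $t\le cn$ we obtain
$$\Pr(V\not\subseteq\hat V)\le Ce^{-c_1n}.\tag{13}$$
This proves the two exponential bounds in (a). The right side of (13) is also at most a constant times the right side of (12). Since $n\ge t_0/c$, decreasing $c$ lets us assume that $n$ is large.

*Part (a).* If $V\not\subseteq V^*$, then (4) follows from (13) and $\Gamma_\nu(t)\ge e^{-t}$. Otherwise choose $e\in V^*\setminus V$. A false alarm requires $\Lambda_e\ge t$. Theorem 3 with $F=\{e\}$ gives (4), because $2T_e(G)$ is $\chi^2$ with at most $\nu$ degrees of freedom.

For (5), order the edges outside $V$ and split the error event according to the first statistic that reaches $t$. Applying (12) to each piece gives
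$$1-P_D=\Pr\Big(\max_{e\notin V}T_e(G)\ge t\Big)+O\Big(\sqrt{t/n}\,\Gamma_\nu(t)\Big).\tag{14}$$
The Gaussian correlation inequality [18] states that $\mu(A\cap B)\ge\mu(A)\mu(B)$ for a centered Gaussian measure $\mu$ and closed, convex, origin-symmetric sets $A$ and $B$. Applied repeatedly to the sets $\{T_e\le t\}$, it bounds the probability in (14) by $1-P_G(\nu/2,t)^{N_0}$. Since $T_e(G)\le|G|^2/2$ for all $e$, that probability is also at most $\Gamma_r(t)$. Both bounds are at least $\Gamma_\nu(t)$, so (5) follows.

*Part (b), dimensions.* We first show that $\dim H_F=d_F$. Fix a reference symbol. A *monomial* is a product, over a set of positions in the window, of indicators that each position holds a specified non-reference symbol. The monomials form a basis of the functions on $\mathcal W$.

The orthogonal complement $H_e^\perp$ in $L^2(\pi)$ is the sum of the functions of $(\mathsf X,\mathsf Z)$ and the functions of $(\mathsf Y,\mathsf Z)$. It is therefore spanned by the monomials that omit $\mathsf Y$ or omit all of $\mathsf X$. As $H_F^\perp=\sum_{e\in F}H_e^\perp$, the dimension of $H_F$ is the number of monomials that use the last position of every head and some position of every tail. A head allows $(q-1)q^k$ choices, any other touched node allows $q^{k+1}-1$, and an untouched node allows $q^{k+1}$. The product is (3).

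*Part (b), tails.* Let $F=V^*\setminus V$ and $d=d_F$, and let $F'$ be the set of edges outside $V^*$. By (12) and (13), $P_F=p_{F,F'}(t)+o(\Gamma_d(t))$.

Write $G=G_0+G_1$, where $G_0$ is the projection onto $H_F$. Let $\bar F=\{e\in F':H_e\supseteq H_F\}$. For $e\in F\cup\bar F$ we have $T_e(G)=|G_0|^2/2+T_e(G_1)$. Put
$$\underline T=\min_{e\in F}T_e(G_1),\qquad \overline T=\max_{e\in\bar F}T_e(G_1),$$
with $\max\emptyset=-\infty$. Conditioning on $G_1$ gives
$$p_{F,\bar F}(t)=\mathbb E\big(\Gamma_d(t-\underline T)-\Gamma_d(t-\overline T)\big)_+ .$$
By (10), $\underline T\le(1-\gamma/|F|)\,|G_1|^2/2$, so $\mathbb E e^{\underline T}<\infty$. Dominated convergence yields
$$\frac{p_{F,\bar F}(t)}{\Gamma_d(t)}\to K:=\mathbb E\big(e^{\underline T}-e^{\overline T}\big)_+<\infty.\tag{15}$$
The same domination shows that $p_{F_1,\emptyset}(t)=O(\Gamma_{d_{F_1}}(t))$ for any nonempty set $F_1$ of absent edges. For $e\in F'\setminus\bar F$ we have $d_{F\cup\{e\}}<d$. Imposing $T_e(G)<t$ therefore changes the probability by only $o(\Gamma_d(t))$.

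To finish (7) we must show that $K>0$. This is clear if $\bar F$ is empty. Otherwise fix a non-reference symbol, and let $f$ be the sum, over $(i,j)\in F$, of the monomials requiring that symbol at the last position of $j$ and at the next-to-last position of $i$. By the description of $H_e^\perp$ above, $f\perp H_e$ exactly when $e\notin F$. In particular $f\perp H_F$, since $\bar F\ne\emptyset$. The projection of $f$ onto $\mathcal H$ is thus a point in the support of $G_1$ at which $\underline T>0=\overline T$. By continuity, $K>0$.

If $|F|=1$, then $\underline T=0$ and $\bar F=\emptyset$, so $K=1$.

Finally, (7) gives $\Pr(\hat V=V\cup F)$ for each nonempty set $F$ of absent edges. The $N_0$ singletons contribute $(1+o(1))\Gamma_\nu(t)$ each, and the larger sets contribute $o(\Gamma_\nu(t))$. With (13), this proves (6) and completes the proof of Theorem 1. ∎

### C. Optimality and Sample Complexity

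Theorem 2 requires the law of $\Lambda_e$ when $e$ is present but weak. The estimate must be precise enough to register a bounded shift of the threshold.

**Lemma 3.** Assume (8). For any sequence of chains in $\mathcal Q_\delta$ with $\bar I_e=\epsilon$, and any fixed real $\theta$,
$$\Pr(\Lambda_e<t^*+\theta)=\alpha+\frac{\varphi(z)}{a}\Big(\int_0^\theta e^{\kappa y}\,dy+o(1)\Big).$$

*Proof.* See Appendix D. ∎

We record some consequences of (8). Put $\ell=\log\rho$. Then $a\asymp\rho\to\infty$, $\kappa$ is bounded, $\alpha\asymp\varphi(z)/(1+z)$, and
$$\sqrt\epsilon\,\rho\,(1+z)\to0,\qquad \sqrt\epsilon\,(z+\ell)^2\to0.\tag{16}$$
By Lemma 2, uniformly over $\mathcal Q_\delta$,
$$\Pr(|U|>z+\ell)\le C\rho^{r}e^{-(z^2+\ell^2)/2}+Ce^{-cn}=o(\varphi(z)/\rho).\tag{17}$$

*Proof of Theorem 2.* The lower bound in (9) is proved in Appendix E. For the upper bound, fix $\theta>0$ and use the threshold $t^*-\theta$. Suppose that the level exceeds $\alpha$ for infinitely many $n$. Along a subsequence there are then an edge $e\notin V^*$ and chains with $\bar I_e=\epsilon'\ge\epsilon$ such that $\Pr(\Lambda_e<t^*-\theta)>\alpha$. We may assume that $\epsilon'/\epsilon$ is bounded or tends to infinity.

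In the bounded case, (8) holds for $\epsilon'$. For fixed $z$, the value $t^*$ increases with the resolution. Lemma 3 at resolution $\epsilon'$ therefore makes the probability smaller than $\alpha$ for large $n$, a contradiction.

In the other case, we use that a smooth nonnegative function satisfies $\|\nabla I_e\|^2\le CI_e$ on compact subsets of the open simplex. So $\sqrt{I_e}$ is Lipschitz on such sets. When $|U|\le z+\ell$, the empirical law is within $O(\sqrt\epsilon)$ of the stationary law. Hence $\sqrt{I_e(\hat P)}\ge\sqrt{\epsilon'}-O(\sqrt\epsilon)$ and $\Lambda_e\ge t^*$. By (17) the probability is $o(\alpha)$, again a contradiction.

The test thus has level $\alpha$ for large $n$. A diagonal argument gives $\theta_n\to0$, independent of $Q$, for which this remains true. By (6), the resulting test has $1-P_D=(1+o(1))N_0\Gamma_\nu(t^*)$. ∎

**Corollary 1.** Fix $Q\in\mathcal Q_\delta$ with graph $V^*$ and $N_0\ge1$. Let $\beta\to0$, with $\alpha\le1/2$, $\log(1/\alpha)=O(\log(1/\beta))$ and $\epsilon\log^2(1/\beta)\to0$. Define $t_\beta$ by $N_0\Gamma_\nu(t_\beta)=\beta$. The least $n$ with $\beta_n^*(Q)\le\beta$ satisfies
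$$n\epsilon=\frac12\left(z+\sqrt{2t_\beta-2s\big(z/\sqrt{2t_\beta}\big)}\right)^2+o(1).$$

*Proof.* Fix $\theta>0$ and choose $n$ so that $n\epsilon$ differs from the main term by $\pm\theta+o(1)$. Then (8) holds and $t^*=t_\beta\pm\theta/(1+\kappa)+o(1)$. By (9), $\beta_n^*$ is eventually below $\beta$ for the plus sign and above it for the minus sign. Since $\beta_n^*$ is nonincreasing in $n$ for given $\alpha$ and $\epsilon$, the claim follows. ∎

### D. Numerical Results

Take the example of [11], with $m=5$, $k=2$ and $q=2$, and let $V^*$ be empty, so that $N_0=20$. The table gives the threshold at which each bound guarantees $P_D\ge0.99$ as $n\to\infty$. The gamma quantiles were evaluated with the Cornish–Fisher approximation.

| Bound | Degrees of freedom | Threshold | Excess over $\nu/2=7168$ |
|---|---|---|---|
| (1) | $r=31744$ | $\approx16290$ | $\approx9120$ |
| (5) | $\nu=14336$ | $\approx7450$ | $\approx280$ |

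At $t=7450$ the detection bound in (1) is vacuous. A weak edge raises the mean of its statistic from $\nu/2$ by about $n\bar I_e$. The last column therefore indicates that the smaller threshold responds to edges about thirty times weaker.

## IV. Summary and Remarks

We strengthened both bounds of [11], showed that either of two assumptions used there can be dropped, and extended the bounds to thresholds proportional to $n$. For positive transition matrices we found the exact asymptotics of both errors for all growing thresholds $t=o(n)$. In the range (8), the plug-in test is optimal among all tests up to a factor $1+o(1)$.

Our constants depend on $Q$ and are not explicit, so the results do not cover networks that grow with $n$. The equivalents (6) and (7) require $t$ to be large compared with the dimensions. For smaller thresholds, the Gaussian probabilities of Theorem 3 are the appropriate approximation. Theorem 2 measures an edge by $\bar I_e$, which can exceed the directed information rate when Assumption 3 fails. We have not determined the optimal trade-off outside the range (8).

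## Appendix A. Proof of Lemma 1

The rate (2) is at most $\bar I_e$, with equality under Assumption 3. It remains to show that if $Q>0$ and (2) vanishes, then $\bar I_e=0$.

By the Markov property, the law of $\mathsf Y$ given $(\mathsf X,\mathcal G)$ is $\pi(\cdot|\mathsf X,\mathsf Z)$. So (2) equals $I(\mathsf X;\mathsf Y|\mathcal G)$. If it vanishes, then $\pi(\cdot|\mathsf X,\mathsf Z)=\Pr(\mathsf Y=\cdot\,|\mathcal G)$ almost surely.

Changing $\mathsf X$ alters at most $k+1$ factors in the probability of a long path that ends with the window. By martingale convergence, every value $\xi$ of $\mathsf X$ therefore satisfies
$$\Pr(\mathsf X=\xi\,|\,\mathcal G)\ge(\min Q/q)^{k+1}.$$
The event $\{\pi(\cdot|\xi,\mathsf Z)\ne\Pr(\mathsf Y=\cdot\,|\mathcal G)\}$ lies in $\mathcal G$ and meets $\{\mathsf X=\xi\}$ in a null set. By the last inequality it is itself null. Hence $\pi(\cdot|\xi,\mathsf Z)$ does not depend on $\xi$, and $\bar I_e=0$. ∎

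## Appendix B. Proof of Lemma 2

*Step 1: coordinates.* Let $\mathcal B$ be the affine space of real vectors $P$ on $\mathcal W$ with total mass one and $P^-=P^+$. Let $\mathcal B_0$ be its direction space. The balance equations sum to zero, so $\dim\mathcal B\ge r_0$. Consider the linear map
$$x(P)(w)=\frac{P(w)-P^-(w^-)Q(w)}{\pi(w)},\qquad\text{that is,}\qquad x(P)=(I-E_-)(P/\pi)\in\mathcal H .$$
If $P\in\mathcal B_0$ and $x(P)=0$, then $P^-$ is an invariant vector of mass zero. Irreducibility gives $P^-=0$, and so $P=0$. Hence $x$ is a bijection from $\mathcal B$ to $\mathcal H$. Write $P_x$ for its inverse, so that $P_0=\pi$. For small $y$, $P_y$ is the stationary window law of $Q_y=P_y/P_y^-$.

Put $D(P\|Q)=\mathrm{KL}(P\,\|\,P^-Q)$. For probability vectors $p,p'$ within a small distance $\eta$ of a positive vector $p_0$, Taylor's theorem gives
$$\mathrm{KL}(p\|p')=(1+O(\eta))\sum\frac{(p-p')^2}{2p_0}.\tag{18}$$
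Since $P_x-P_x^-Q_y=\pi\cdot(x-y)+(P_x-P_y)^-(Q-Q_y)$, it follows that
$$D(P_x\|Q_y)=\tfrac12|x-y|^2\,\big(1+O(|x|+|y|)\big).\tag{19}$$

*Step 2: an absent edge.* If $\bar I_e=0$, then $Q=\pi_{\mathsf{XZ}}\,\pi_{\mathsf Y|\mathsf Z}/\pi^-$. Splitting the logarithm gives, for every law $P$ on $\mathcal W$, the Pythagorean identity
$$D(P\|Q)=I_e(P)+R_e(P),\tag{20}$$
$$R_e(P)=\mathrm{KL}\big(P_{\mathsf{XZ}}\,\big\|\,P^-\pi_{\mathsf{XZ}}/\pi^-\big)+\mathrm{KL}\big(P_{\mathsf{YZ}}\,\big\|\,P_{\mathsf Z}\,\pi_{\mathsf Y|\mathsf Z}\big).$$
Conditional independence implies $E_{\mathsf{XZ}}E_{\mathsf{YZ}}=E_{\mathsf{YZ}}E_{\mathsf{XZ}}=E_{\mathsf Z}$. Thus $E_{\mathsf{XZ}}$ and $E_{\mathsf{YZ}}-E_{\mathsf Z}$ are mutually orthogonal projections whose sum is $I-\Pi_e$. The second one annihilates the functions of $w^-$.

By (18), the two terms of $R_e(P_x)$ equal $\frac12|E_{\mathsf{XZ}}x|^2$ and $\frac12|(E_{\mathsf{YZ}}-E_{\mathsf Z})x|^2$ up to factors $1+O(|x|)$. Therefore
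$$R_e(P_x)=\tfrac12|x-\Pi_ex|^2\,(1+O(|x|)).\tag{21}$$

*Step 3: smoothing the counts.* Let $s_0$ and $s_1$ be the first and last states of the sample. The counts $N=n\hat P$ have total $n$ and satisfy $N^--N^+=1_{s_0}-1_{s_1}$. The integer solutions of these equations, if there are any, form a coset of the lattice $\mathcal B_0\cap\mathbb Z^{\mathcal W}$. This lattice has full rank in $\mathcal B_0$.

For each pair of states fix a vector $b_{s_0s_1}$ of mass zero with the same imbalance. One can take the counts of a path from $s_0$ to $s_1$, minus its length times $\pi$. Let $\zeta$ be independent of the sample and uniform on a bounded fundamental cell of the lattice. Set
$$\tilde P=(N-b_{s_0s_1}+\zeta)/n\in\mathcal B,\qquad \tilde x=x(\tilde P).$$
Then $\|\tilde P-\hat P\|=O(1/n)$. The functions $D(\cdot\|Q)$ and $I_e$, for $\bar I_e=0$, are smooth near $\pi$ on the simplex and attain their minimum there. Their gradients are thus $O(\|P-\pi\|)$. For small $\tilde x$ this gives
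$$nD(\hat P\|Q)=nD(\tilde P\|Q)+O(|\tilde x|+1/n),\qquad \Lambda_e=nI_e(\tilde P)+O(|\tilde x|+1/n).\tag{22}$$

*Step 4: the density.* We use Whittle's formula [17]. If $N$ is a nonnegative integer solution of the equations above and every $N^-(s)$ is positive, the number of paths from $s_0$ to $s_1$ with counts $N$ is
$$\frac{\prod_{s}N^-(s)!}{\prod_wN(w)!}\ \operatorname{cof}_{s_1s_0}(I-\hat Q).$$
Here $\hat Q$ is the stochastic matrix on $\mathcal S$ with entries $\hat Q(w^-,w^+)=N(w)/N^-(w^-)$, and cof denotes a cofactor.

All cofactors of $I-Q$ are positive, by irreducibility and the matrix-tree theorem. For $N/n$ near $\pi$, Stirling's formula therefore shows that the triple $(s_0,s_1,N)$ has probability
$$c_{s_0s_1}\,n^{-r_0/2}\exp\big\{-nD(N/n\,\|\,Q)+O(\|N/n-\pi\|+1/n)\big\}.$$
For each pair $(s_0,s_1)$ whose coset is nonempty, a given value of $\tilde P$ arises from exactly one $N$. Summing over these pairs and using (22), we find that near zero $\tilde x$ has density
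$$c_n\exp\{-nD(P_x\|Q)+O(|x|+1/n)\},\tag{23}$$
where $c_n$ does not depend on $x$.

Next, given $s_0$, each value $P$ of $\hat P$ has probability at most $e^{-nD(P\|Q)}$, and there are polynomially many values. The function $D(\cdot\|Q)$ is continuous, its only zero with $P^-=P^+$ is $\pi$, and $\|\hat P^--\hat P^+\|_1\le2/n$. Hence $\tilde x$ leaves any fixed neighborhood of zero with probability at most $Ce^{-cn}$.

*Step 5: radial rescaling.* Define
$$\Psi(x)=x\,\frac{\sqrt{2D(P_x\|Q)}}{|x|},\qquad \Psi(0)=0.$$
The smooth function $D(P_x\|Q)-|x|^2/2$ is $O(|x|^3)$, with gradient $O(|x|^2)$. So $\Psi$ is continuously differentiable near zero, with $\Psi'(x)=I+O(|x|)$. It is a local diffeomorphism that preserves rays.

Put $U=\sqrt n\,\Psi(\tilde x)$ when $\tilde x$ is in the local preimage of the ball of radius $c_0$, and $U=\infty$ otherwise. Property 1 follows from Step 4. By (23), $U$ has density $c_n'\varphi_{\mathcal H}(u)e^{O(\eta_u)}$ on the ball. Integrating and using property 1 gives $c'_n=1+O(n^{-1/2})$, which is property 2.

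Finally, $nD(\tilde P\|Q)=|U|^2/2$ exactly, and $U$ is $\sqrt n\,\tilde x$ times a scalar $1+O(\eta_U)$. Equations (20)–(22) now give property 3.

The constants depend on $Q$ through $\pi$, the cofactors, the inverse of the map $x$, and the positive minimum of $D$ used in Step 4. All of these are controlled uniformly on the compact set $\{Q\ge\delta\}$. ∎

## Appendix C. Proof of Theorem 3

The event $U=\infty$ is absorbed in the right side of (12) when $c$ is small. Write $T=|u|^2/2$. By (11), at $u=U$,
$$|\Lambda_e-T_e|\le C_0\eta_u(1+T-T_e).$$
We may take $C_0\eta_u$ as small as we wish on the ball. If exactly one of $\Lambda_e$ and $T_e$ is at least $t$, then $|T_e-t|\le C_0\eta_u(1+|T-t|+|T_e-t|)$, and so
$$|T_e-t|\le\Delta:=2C_0\eta_u(1+|T-t|).$$
Within the ball, define
$$\mathcal E_1=\{T_e\ge t-\Delta\ \ \forall e\in F\},\qquad \mathcal E_2=\mathcal E_1\cap\{|T_e-t|\le\Delta\text{ for some }e\in F\cup F'\}.$$
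Replacing each $\Lambda_e$ by $T_e(U)$ changes the event in (12) only when $U\in\mathcal E_2$. By property 2 of Lemma 2, it is enough to bound
$$\Pr(G\in\mathcal E_2)+\mathbb E[\eta_G;\,G\in\mathcal E_1].\tag{24}$$

On $\mathcal E_1$ we have $T\ge t-\Delta$, which forces $T\ge\max\{t-1,t/2\}$ when $C_0\eta_u$ is small. Cut $\mathcal E_1$ into the slices $l-1\le T-t<l$, for $l=0,1,\dots$. Put $\eta=\sqrt{t/n}$. On slice $l$,
$$\eta_u\le C\eta(1+l),\qquad \Delta\le1+l,\qquad \Delta\le\Delta_l:=C\eta(1+l)^2.$$

For $G$, the direction $\omega=G/|G|$ is uniform and independent of $T$. A uniform direction lies within distance $h$ of a subspace of codimension $p$ with probability $O(h^p)$. On slice $l$ we have $T-T_e\le2(1+l)$ for $e\in F$, so (10) gives $\operatorname{dist}(\omega,H_F)^2\le C(1+l)/t$. These directions have probability at most
$$C\big((1+l)/t\big)^{(r_0-d)/2}.$$
The density of $T$ on the slice is at most $C(1+l)^{r_0/2}\,t^{r_0/2-1}e^{-t-l}$. The product of the two bounds is at most
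$$C(1+l)^{r_0}e^{-l}\;t^{d/2-1}e^{-t}.\tag{25}$$
Multiplying by $C\eta(1+l)$ and summing over $l$ bounds the second term of (24) as required.

For the first term, fix $\omega$ and $e$, so that $T_e=bT$ for a constant $b$. If $\Delta_l\le t/2$, the condition $|bT-t|\le\Delta_l$ can hold on the slice only when $b\ge t/(2(t+l))$. It then confines $T$ to an interval of length at most $C(1+l)\Delta_l$. If $\Delta_l>t/2$, the same length bound holds because the slice has length one. So slice $l$ contributes at most $C\eta(1+l)^3$ times (25). Summing over $l$ proves (12). ∎

## Appendix D. Proof of Lemma 3

*Step 1: a nearby chain without the edge.* Let $Q'$ be the chain in the lemma and $\pi'$ its window law. Put
$$Q^0=\pi'_{\mathsf{XZ}}\,\pi'_{\mathsf Y|\mathsf Z}/\pi'^- .$$
This transition matrix lies in $\mathcal Q_{\delta^2}$ and has $\bar I_e=0$. We use the coordinates of Appendix B at $Q^0$, and set $y=x(\pi')$.

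By construction $R_e(\pi')=0$, so $D(\pi'\|Q^0)=\epsilon$ by (20). Pinsker's inequality gives $|y|=O(\sqrt\epsilon)$. Then (21) gives $y\in H_e$, and (19) gives $|y|=\sqrt{2\epsilon}+O(\epsilon)$.

By (19)–(21), the smooth function $f(x)=I_e(P_x)$ equals $\frac12|\Pi_ex|^2+O(|x|^3)$. Hence $\nabla f(y)=y+O(\epsilon)$. For $|x|=O(\sqrt\epsilon)$, its gradient is $O(\sqrt\epsilon)$ and its Hessian is $\Pi_e+O(\sqrt\epsilon)$.

*Step 2: expansion.* Let $U'$ be the vector given by Lemma 2 for $Q'$. The coordinates at $Q'$ and at $Q^0$ induce norms on $\mathcal B_0$ whose ratio is $1+O(\sqrt\epsilon)$. After identifying the two spaces by a suitable isometry, the change of coordinates has linear part $S=I+O(\sqrt\epsilon)$. On the event $|U'|\le z+\ell$,
$$x(\tilde P)=y+SU'/\sqrt n+O(|U'|^2/n).$$
Taylor's theorem then gives
$$\Lambda_e=n\epsilon+\big\langle\sqrt n\,S^{\top}\nabla f(y),U'\big\rangle+\tfrac12|\Pi_eU'|^2+O\big(\sqrt\epsilon\,(1+|U'|^2)\big).$$
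The error is $o(1)$ by (16).

Write $\sqrt n\,S^\top\nabla f(y)=\sigma v$ with $|v|=1$. Then $\sigma=\rho+O(\rho\sqrt\epsilon)$, and $v$ is within $O(\sqrt\epsilon)$ of $H_e$. Rotate $H_e$ through an angle $O(\sqrt\epsilon)$ so that it contains $v$. This changes the quadratic term by $o(1)$. Let $\xi=z+\langle v,U'\rangle$, and let $Y$ be half the squared norm of the other $\nu-1$ coordinates of $U'$ in the rotated space. Since $(\sigma-\rho)(1+z)=o(1)$,
$$\Lambda_e=\frac{a^2}2+\xi\Big(a+\frac\xi2+o(1)\Big)+Y+o(1).$$
Here $\xi\ge-\ell$, and for large $n$ the inequality $\xi>1$ implies $\Lambda_e\ge t^*+\theta$. Consequently there is $\tau_n\to0$ such that, on $|U'|\le z+\ell$, the event $\{\Lambda_e<t^*+\theta\}$ lies between the two events
$$\{a\xi<h_\pm\},\qquad h_\pm=s(\kappa)+\theta-Y\pm\tau_n(1+Y).$$

*Step 3: evaluation.* If $U'$ is replaced by a standard Gaussian vector, then $\xi-z$ is standard normal and $Y$ is an independent gamma variable of shape $(\nu-1)/2$. The two events then have probabilities
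$$\mathbb E\,\Phi\Big(-z+\frac{h_\pm}a\Big)=\alpha+\frac{\varphi(z)}a\,\mathbb E\int_0^{h_\pm}e^{\kappa u-u^2/(2a^2)}\,du .$$
The variables $h_\pm$ are bounded above, so the integrand is bounded. The last expectation is therefore
$$\mathbb E\int_0^{s(\kappa)+\theta-Y}e^{\kappa u}\,du+o(1)=\int_0^\theta e^{\kappa u}\,du+o(1).$$
The equality uses $\mathbb Ee^{-\kappa Y}=(1+\kappa)^{-(\nu-1)/2}=e^{-\kappa s(\kappa)}$, or $\mathbb EY=s(0)$ when $\kappa=0$.

These Gaussian probabilities are $O(\varphi(z)/(1+z))$. On the ball of radius $z+\ell$, the density of $U'$ differs from the Gaussian density by a factor $1+O((z+\ell)/\sqrt n)$. The replacement thus costs $O(\varphi(z)\ell/\sqrt n)=o(\varphi(z)/a)$. By (17), the complement of the ball contributes $o(\varphi(z)/a)$ under either law. ∎

## Appendix E. Proof of the Lower Bound in Theorem 2

Fix $Q\in\mathcal Q_\delta$ with graph $V^*$. The coordinates and the vector $U$ are those of $Q$, and $\mathbb E$ denotes expectation under $Q$. Write $\Gamma^*=\Gamma_\nu(t^*)$. We construct $N_0$ disjoint events and show that every test of level $\alpha$ rejects with probability at least $(1-o(1))\Gamma^*$ within each of them.

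*Step 1: the alternatives.* Fix $e\notin V^*$. For $v\in H_e$ with $|v|=\rho$, put $y=\Psi^{-1}(v/\sqrt n)$. This point lies in $H_e$, because $\Psi$ preserves rays. By (20) and (21),
$$I_e(P_y)=D(P_y\|Q)=\rho^2/(2n)=\epsilon .$$
For large $n$, the chain $Q_y$ belongs to $\mathcal Q_\delta$, so the level constraint applies to it. Let $M_e$ be the law of the sample when $v$ is uniform on this sphere and the chain is $Q_y$. The noise $\zeta$ remains independent. Let $L_e$ be the likelihood ratio of $M_e$ with respect to the law under $Q$.

Put
$$A=|\Pi_eU|,\qquad B=|U-\Pi_eU|,\qquad \omega=\Pi_eU/A .$$
Let $\mathcal R_e$ be the event that $U$ is within $C_1(z+\ell)$ of the sphere. By Lemma 2 and (17), applied to $Q_y$, we have $\|\hat P-P_y\|=O((z+\ell)/\sqrt n)$ except with probability $o(\varphi(z)/\rho)$. So, for a large enough constant $C_1\ge2$,
$$M_e(\mathcal R_e^c)=o(\varphi(z)/\rho).$$
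On $\mathcal R_e$ we have $|U|=O(\rho)$, and (11) and (16) give
$$\Lambda_e=A^2/2+o(1).\tag{26}$$

*Step 2: the likelihood ratio.* The log-likelihood ratio of $Q_y$ to $Q$ is $n\sum_w\hat P(w)\log(Q_y(w)/Q(w))+O(\sqrt\epsilon)$, where the error comes from the initial state. The coefficients $\log(Q_y/Q)$ are $O(\sqrt\epsilon)$, so replacing $\hat P$ by $\tilde P$ costs another $O(\sqrt\epsilon)$. By (19) and $\Psi'(x)=I+O(|x|)$, the log-likelihood ratio on $\mathcal R_e$ is
$$nD(\tilde P\|Q)-nD(\tilde P\|Q_y)+O(\sqrt\epsilon)=\tfrac12|U|^2-\tfrac12\big(1+O(\sqrt\epsilon)\big)|U-v|^2+O(\sqrt\epsilon).$$
If $\vartheta$ is the angle between $v$ and $\omega$, then
$$|U-v|^2=B^2+(A-\rho)^2+2A\rho(1-\cos\vartheta).$$
The first two terms sum to at most $C_1^2(z+\ell)^2$.

Let $J(s)$ be the average of $e^{-s(1-\cos\vartheta)}$ over the sphere. It is positive and continuous, and Laplace's method gives $J(s)\sim c\,s^{-(\nu-1)/2}$ as $s\to\infty$. Hence $J((1+o(1))s)/J(s)\to1$ uniformly in $s\ge0$. Averaging over $v$ and using (16), we obtain uniformly on $\mathcal R_e$
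$$L_e=(1+o(1))\,g(A),\qquad g(A)=e^{A\rho-\rho^2/2}J(A\rho).\tag{27}$$
The function $g$ is increasing, since it is an average of $e^{-\rho^2/2}\cosh(A\rho\cos\vartheta)$.

Put $\lambda=g(\sqrt{2t^*})$. Since $\sqrt{2t^*}=a+O(1/a)$, we have for fixed $\theta$
$$\lambda\asymp e^{t^*}\varphi(z)\rho^{1-\nu}\asymp\frac{\varphi(z)}{\rho\,\Gamma^*},\qquad g\big(\sqrt{2t^*\pm2\theta}\big)=\lambda\,e^{\pm\theta\rho/a+o(1)}.\tag{28}$$

*Step 3: disjoint events.* Let $\mathcal C_e$ be the part of $\mathcal R_e$ on which
$$A\ge a/2,\qquad B\le\ell,\qquad \operatorname{dist}(\omega,H_{e'})>\ell^2/\rho\quad\text{for all }e'\notin V^*,\ e'\ne e .$$
For large $n$, these conditions put $U$ within $\ell$ of $H_e$ and farther than $\ell$ from every other $H_{e'}$. The events $\mathcal C_e$ are therefore disjoint.

By (27) and Lemma 2, the density of $U$ under $M_e$ on $\mathcal R_e$ is $1+o(1)$ times that of $v+G$, with $v$ uniform on the sphere. For $v+G$, the variables $A$, $B$ and $\omega$ are independent, $\omega$ is uniform, and $\Pr(A\le u)\le\Phi(u-\rho)$. Thus, under that law,
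$$\Pr(A^2/2\le t^*+1)=O(\varphi(z)),\qquad \Pr(A<a/2)=o(\varphi(z)/\rho),\qquad \Pr(B>\ell)=o(1/\rho).$$
The codimension of $H_e\cap H_{e'}$ in $H_e$ is $\nu-d_{\{e,e'\}}$. By the count leading to (3), this is a positive multiple of $q^k$, and hence at least two. By (10), the condition on $\omega$ fails with probability $O(\ell^4/\rho^2)=o(1/\rho)$.

Let $\psi_e$ be the indicator of $\{\Lambda_e<t^*\}$. These estimates and (26) give $M_e(\psi_e=1,\ \mathcal C_e^c)=o(\varphi(z)/\rho)$. Lemma 3 holds along every sequence of chains, and so uniformly in $v$. With $\theta=0$ it yields
$$\mathbb E[\psi_eL_e;\,\mathcal C_e]\ge\alpha-o(\varphi(z)/\rho).\tag{29}$$

*Step 4: comparison with an arbitrary test.* Let $\psi\in[0,1]$ be the acceptance probability, given the sample, of a test of level $\alpha$. Then $\mathbb E[\psi L_e;\mathcal C_e]\le\alpha$. Subtracting this from (29) and dividing by $\lambda$ gives $\mathbb E[(\psi_e-\psi)L_e/\lambda;\mathcal C_e]\ge-o(\Gamma^*)$, by (28). Therefore
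$$\mathbb E[\psi_e-\psi;\,\mathcal C_e]\ge\mathbb E\big[(\psi_e-\psi)(1-L_e/\lambda);\,\mathcal C_e\big]-o(\Gamma^*).$$

Fix $\theta\in(0,1)$ and take $n$ large. By (26)–(28) and the monotonicity of $g$, there are three cases on $\mathcal C_e$.

- If $A^2/2>t^*+\theta$, then $\psi_e=0$ and $L_e>\lambda$, so the integrand on the right is nonnegative.
- If $A^2/2<t^*-\theta$, then $\psi_e=1$ and $L_e<\lambda$, so it is again nonnegative.
- On the remaining band the integrand is bounded. By Lemma 2, the band has probability at most $C\theta\,\Gamma^*$.

It follows that
$$\mathbb E[1-\psi;\,\mathcal C_e]\ge\mathbb E[1-\psi_e;\,\mathcal C_e]-(C\theta+o(1))\,\Gamma^* .$$

Consider the event that $t^*+\theta<A^2/2\le t^*+1/\theta$ and that the conditions on $B$ and $\omega$ in Step 3 hold. For large $n$ it is contained in $\mathcal C_e\cap\{\psi_e=0\}$. By Lemma 2 and the independence of $A$, $B$ and $\omega$ under the Gaussian law, its probability is $(e^{-\theta}-e^{-1/\theta}+o(1))\Gamma^*$.

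Letting $n\to\infty$ and then $\theta\to0$ gives $\mathbb E[1-\psi;\mathcal C_e]\ge(1-o(1))\Gamma^*$, uniformly over the tests. Summing over the $N_0$ disjoint events proves that $\beta_n^*(Q)\ge(1-o(1))N_0\Gamma_\nu(t^*)$. ∎
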